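\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\keywords{Permute-and-Flip, Report Noisy Max, Instance Optimality}
\title[How far permute-and-flip can be improved]{Permute-and-Flip is Within a Sharp Factor $1+e^{-2}$ of Every Regular Mechanism on Lattice Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Permute-and-flip is report noisy max with exponential noise. We ask how much better a selection mechanism with the same pure privacy parameter $\varepsilon$ can do on a single score vector. If the mechanism is symmetric, shift-invariant and monotone, and the scores are multiples of twice the sensitivity, then its error is smaller by a factor of at most $1+e^{-2}\approx1.135$. This covers noisy max with any exchangeable noise. We construct a mechanism showing that the constant is sharp. For real scores and without monotonicity, the gain in expected error is still bounded by an absolute constant when $\varepsilon\le1$, but the gain in the probability of missing the best outcome is unbounded.
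\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many differentially private algorithms contain a step that picks one of $k$ outcomes according to scores computed from confidential data. The classical tool for this step is the exponential mechanism \cite{mt}. McKenna and Sheldon \cite{paf} found that their Permute-and-Flip mechanism is never worse and can nearly halve the error. Ding et al.~\cite{ding} then proved that Permute-and-Flip is Report Noisy Max with exponential noise. Since the exponential mechanism is Report Noisy Max with Gumbel noise, the whole gain comes from a change of noise distribution.

Could another change of noise gain as much again? Ding et al.\ refer to exponential noise as the optimal version of noisy max, but the optimality results they inherit from \cite{paf} leave this open. Those results concern \emph{regular} mechanisms (symmetric, shift-invariant and monotone) on \emph{lattice} scores (multiples of twice the sensitivity). They say that a competitor which wins on one input loses on another, and that it cannot win on average when $\varepsilon$ is at least about $0.96$. They do not say how much it can win on the inputs that a particular user cares about. Even for the exponential mechanism and Permute-and-Flip, it was left open in \cite{paf} whether the ratio of the errors can exceed two.

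In this paper, we find the largest possible gain in the same setting. On every lattice score vector, the expected error of Permute-and-Flip is at most $1+e^{-2}$ times that of any regular mechanism with the same $\varepsilon$, and so is every tail probability of the error (Theorem~\ref{thm:lower}). Hence no exchangeable noise, however correlated and however well tuned to the input, can remove $12\%$ of the error there. For every $\varepsilon$, the constant is approached by regular mechanisms as $k$ grows (Theorem~\ref{thm:sharp}). Off the lattice, the bound holds with an extra factor $e^{2\varepsilon}$. Along the way we show that the ratio asked about in \cite{paf} never exceeds two (Corollary~\ref{cor:two}).

We then drop monotonicity. On every real score vector, the expected error of Permute-and-Flip is at most $312e^{3\varepsilon}$ times that of any symmetric, shift-invariant mechanism with the same $\varepsilon$, regardless of $k$ (Theorem~\ref{thm:general}). No such bound holds for tail probabilities (Theorem~\ref{thm:example}).

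Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:sharp} gives the matching mechanism, and Section~\ref{sec:general} treats mechanisms that are not monotone. Related work is in Section~\ref{sec:related} and conclusions are in Section~\ref{sec:conc}.

\section{Background}\label{sec:prelim}

We use the model of \cite{paf}. A mechanism $M$ receives a vector $q\in\mathbb{R}^k$ of scores of sensitivity $\Delta$ and returns the index $i$ with probability $P_i(q)$. Its \emph{error} is the random variable $\err(M,q)=q_*-q_{M(q)}$, where $q_*=\max_iq_i$.

\begin{definition}[Pure Differential Privacy \cite{dmns}]
$M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $P_i(q')\le e^\varepsilon P_i(q)$ for all $i$ and all $q,q'$ with $\|q-q'\|_\infty\le\Delta$.
\end{definition}

\begin{definition}[Regularity \cite{paf}]
$M$ is \emph{symmetric} if permuting the scores permutes the output probabilities in the same way. It is \emph{shift-invariant} if adding a constant to all scores has no effect. It is \emph{monotone} if raising one score never increases the probability of a different outcome. It is \emph{regular} if it has all three properties.
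\end{definition}

Report Noisy Max, with ties broken uniformly, is regular whenever the noise vector has a fixed exchangeable distribution. We call $q$ a \emph{lattice} vector if $q\in2\Delta\mathbb{Z}^k$.

From now on we rescale the scores so that $2\Delta=\varepsilon$. The \emph{weight} of outcome $i$ is $w_i=e^{q_i}$, and $Z=\sum_iw_i$. Write $\|v\|=\max_iv_i-\min_iv_i$. A vector with $\|v\|\le\varepsilon$ has a shift with sup-norm at most $\Delta$, so every shift-invariant $\varepsilon$-DP mechanism satisfies
\begin{equation}\label{eq:group}
P_i(q')\le e^{\varepsilon\lceil\|q-q'\|/\varepsilon\rceil}P_i(q)\le e^{\varepsilon}e^{\|q-q'\|}P_i(q).
\end{equation}

Two regular $\varepsilon$-DP mechanisms will be our reference points.
\begin{enumerate}
\item The \textbf{Exponential Mechanism} (EM) returns $i$ with probability $w_i/Z$.
\item \textbf{Permute-and-Flip} (PF) visits the outcomes in random order and stops at $i$ with probability $e^{q_i-q_*}$. By \cite{ding}, it equivalently returns the $i$ that maximizes $q_i+X_i$, for independent standard exponentials $X_i$. This $i$ minimizes $e^{-X_i}/w_i$, which is uniform on $[0,1/w_i]$. So PF returns $i$ with probability $w_ig_i$, where
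\begin{equation}\label{eq:pf}
g_i=\int_0^{1/\max_jw_j}\prod_{j\ne i}(1-tw_j)\,dt.
\end{equation}
\end{enumerate}
We also use the fact that $\Ex[\err(\PF,q)]\le\Ex[\err(\EM,q)]$ for all $q$ \cite[Theorem 2]{paf}.

\section{The Lower Bound}\label{sec:lower}

Let $M$ be regular and $\varepsilon$-DP, and put $f_i=P_i/w_i$. On the lattice, \emph{$f_i$ is nonincreasing in every coordinate}. For coordinate $i$ this is the first inequality of \eqref{eq:group}, and for the others it is monotonicity.

Fix a lattice vector, sorted and shifted so that $1=w_1\ge\dots\ge w_k$. Quantities without an argument are evaluated at this vector. Let
\[
K=1+e^{-2},\qquad R_m=\sum_{j>m}w_j,\qquad T_m=\sum_{j>m}P_j,\qquad T_m^{\PF}=\sum_{j>m}w_jg_j.
\]
Our goal is $T_m^{\PF}\le KT_m$. We begin with two families of inequalities, one obtained by raising a score and the other by lowering a score.

\begin{lemma}\label{lem:swap}
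For $1\le i<r\le k$,
\begin{align}
P_i+\dots+P_r&\le f_r\cdot\Big(w_i+\sum_{j=i}^{r-1}w_j\Big),\label{eq:raise}\\
R_iP_i&\le w_iT_{i-1}.\label{eq:drop}
\end{align}
\end{lemma}
\begin{proof}
Obtain $w'$ from $w$ by raising $w_r$ to $w_i$. No outcome outside $\{i,\dots,r\}$ gains probability, so $P_i+\dots+P_r\le\sum_{j=i}^rw'_jf_j(w')$. We have $f_r(w')\le f_r(w)$. For $i\le j<r$, exchanging coordinates $j$ and $r$ of $w'$ gives a vector that is at least $w$ in every coordinate. By symmetry, $f_j(w')\le f_r(w)$ as well. This gives \eqref{eq:raise}.

Next obtain $w'$ from $w$ by lowering $w_i$ to $w_k$. No outcome $j<i$ loses probability, so $T_{i-1}\ge\sum_{j>i}w_jf_j(w')$. For $j>i$, exchanging coordinates $i$ and $j$ of $w'$ gives a vector that is at most $w$ in every coordinate. Thus $f_j(w')\ge f_i(w)$, which gives \eqref{eq:drop}.
\end{proof}

The first family already shows that $M$ is no better than an exponential mechanism in which the best outcome is counted twice.

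\begin{corollary}\label{cor:two}
For $m\ge1$ we have $T_m\ge R_m/(Z+1)$. For $M=\PF$ this also holds off the lattice. Consequently $\Ex[\err(\EM,q)]\le2\,\Ex[\err(\PF,q)]$ for all $q\in\mathbb{R}^k$.
\end{corollary}
\begin{proof}
Let $C_r=P_1+\dots+P_r$ and $W_r=1+w_1+\dots+w_r$. For $r\ge2$, \eqref{eq:raise} gives $P_r\ge C_rw_r/W_r$, that is, $C_{r-1}/W_{r-1}\le C_r/W_r$. So $C_m\le W_m/W_k$, which is the first claim. By \eqref{eq:pf}, $g_i$ is nonincreasing in every coordinate on all of $\mathbb{R}^k$, so for PF the lattice is not needed in Lemma~\ref{lem:swap}. Finally, the corresponding tail of EM is $R_m/Z\le2R_m/(Z+1)$.
\end{proof}

The sharp constant needs both families. The next lemma is pure calculus. It will confine any counterexample to a small region, where \eqref{eq:drop} rules it out. Define
\[
\varphi(z)=z-2+(z+2)e^{-z}-e^{-2}z^2.
\]

\begin{lemma}\label{lem:calc}
Let $v_1,\dots,v_n\in[0,1]$, $z=\sum_jv_j$, $s=\sum_jv_j^2$, and $G=\int_0^1(1-t)\prod_j(1-tv_j)\,dt$. Suppose that $(z+2)G>K$. Then $d=z-2$ lies in $(0,2)$, and $\varphi=\varphi(z)$ satisfies
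\[
(z+2)G-K\le\varphi/z^2,\qquad0<\varphi\le0.053\,d\,(1-d^2/4)<0.041,\qquad s<5.1\,\varphi.
\]
\end{lemma}
\begin{proof}
The hypothesis excludes $z=0$. The integrals $J_a=\int_0^1(1-t)t^ae^{-tz}dt$ satisfy
\[
z^2J_0=z-1+e^{-z},\qquad z^4J_2=2z-6+(z^2+4z+6)e^{-z}.
\]
Let $\sigma=1-e^{-s/2}$. From $1-x\le e^{-x-x^2/2}$ and convexity in $t^2$, we get $\prod_j(1-tv_j)\le e^{-tz}(1-\sigma t^2)$ on $[0,1]$. So $G\le J_0-\sigma J_2$, and
\begin{equation}\label{eq:excess}
0<z^2\big((z+2)G-K\big)\le\varphi(z)-\sigma z^2(z+2)J_2.
\end{equation}
This proves the first inequality and $\varphi>0$.

We have $\varphi(0)=\varphi'(0)=\varphi(2)=0$ and $\varphi''(z)=ze^{-z}-2e^{-2}$. On $[0,2]$ the function $\varphi$ is first concave and then convex, so it is nonpositive there. On $[2,4]$ the function $\varphi''$ is convex, with $\varphi''(2)=0$ and $\varphi''(4)<-0.18$, so $\varphi''(2+d)\le-0.09d$. Since $\varphi'(2)=1-7e^{-2}<0.053$, for $0\le d\le2$ we get
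\[
\varphi(2+d)\le0.053d-0.015d^3\le0.053\,d\,(1-d^2/4)<0.041.
\]
In particular $\varphi(4)\le0$. As $\varphi$ is concave on $[2,\infty)$, it is nonpositive on $[4,\infty)$. Hence $0<d<2$.

The function $z^4J_2$ has second derivative $z^2e^{-z}\ge0$. At $z=2$ its value is $18e^{-2}-2>0.436$ and its slope is $2-10e^{-2}>0.436$. Thus for $z\ge2$,
\[
z^2(z+2)J_2\ge0.436\,(z-1)(z+2)/z^2\ge0.436.
\]
Now \eqref{eq:excess} gives $\sigma<\varphi/0.436<0.095$, and $s=-2\ln(1-\sigma)\le2\sigma/(1-\sigma)<5.1\varphi$.
\end{proof}

\begin{lemma}\label{lem:main}
$T_m^{\PF}\le KT_m$ for $1\le m\le k$.
\end{lemma}
\begin{proof}
Both sides vanish for $m=k$. Suppose that the claim fails, and let $m=r-1$ be the largest index for which it does. Then $KP_r<w_rg_r$. Put
\[
\theta=g_r/K,\qquad u=w_r,\qquad z=\sum_{j\ne1,r}w_j,\qquad s=\sum_{j\ne1,r}w_j^2.
\]
By \eqref{eq:pf}, $g_j\le g_r$ for $j>r$. Therefore
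\[
f_r<\theta\qquad\text{and}\qquad T_{r-1}<T_{r-1}^{\PF}/K\le\theta R_{r-1}.
\]
Subtracting $P_r=uf_r$ from \eqref{eq:raise} and adding $T_{r-1}$, we obtain
\begin{equation}\label{eq:tails}
T_{i-1}<\theta\,(R_{i-1}+w_i-u)\qquad(1\le i<r).
\end{equation}
For $i=1$ this reads $1<\theta(z+2)$. So Lemma~\ref{lem:calc} applies to the weights $(w_j)_{j\ne1,r}$, with $G=g_r$. We use its notation $d$ and $\varphi$.

For $2\le i<r$, inequalities \eqref{eq:drop} and \eqref{eq:tails} give
\begin{align*}
R_{i-1}T_{i-1}-R_iT_i&=w_iT_{i-1}+R_iP_i\le2w_iT_{i-1}\\
&\le\theta\,\big(R_{i-1}^2-R_i^2+3w_i^2-2uw_i\big).
\end{align*}
Sum these and add $R_{r-1}T_{r-1}<\theta R_{r-1}^2$. With $y=R_1=z+u$ and $B=\sum_{i=2}^{r-1}(3w_i^2-2uw_i)$, the result is $yT_1<\theta(y^2+B)$. On the other hand, \eqref{eq:drop} with $i=1$ gives $yT_1\ge y-1$. Let
\[
\Gamma=(z+2)(y-1)-y^2-B=d-du-u^2-B.
\]
We have shown that $\theta\Gamma<(y-1)\big(\theta(z+2)-1\big)$. Here $0<y-1\le z$, $\theta(z+2)-1\le\varphi/z^2$, and $1/\theta<z+2<2z$. Hence
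\begin{equation}\label{eq:gamma}
\Gamma<2\varphi.
\end{equation}

\emph{Case $r\ge3$.} Since $w_2\ge u$, we have $B\le3s-2u^2$. So $\Gamma\ge d-du+u^2-3s\ge d-d^2/4-3s$. By \eqref{eq:gamma} and Lemma~\ref{lem:calc},
\[
d\,(1-d/4)<17.3\,\varphi\le0.92\,d\,(1-d^2/4).
\]
This says $0.23d^2-0.25d+0.08<0$, which is impossible because the discriminant is negative.

\emph{Case $r=2$.} Now $B=0$, and we show that $u$ is small. For $j\ge3$, the inequality $1-tv\ge(1-t)^v$ for $t,v\in[0,1]$ gives
\[
g_2-g_j=(u-w_j)\int_0^1t\prod_{l\ne2,j}(1-tw_l)\,dt\ge(u-w_j)\int_0^1t(1-t)^{1+z}dt.
\]
The last integral is $1/((z+2)(z+3))$. By \eqref{eq:raise}, $P_1\le(2-u)f_2$. Thus
\[
K=KP_1+KT_1<(2-u)g_2+T_1^{\PF}\le(z+2)g_2-\frac{uz-s}{(z+2)(z+3)}.
\]
By Lemma~\ref{lem:calc}, $uz-s<\varphi\,(z+2)(z+3)/z^2\le5\varphi$, and so $u<5.05\varphi$. In particular $u<0.21$ and $u<0.27d$. Then $\Gamma=d-du-u^2>0.7d>2\varphi$, contradicting \eqref{eq:gamma}.
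\end{proof}

For $t>0$, the outcomes with error at least $t$ form a set $\{j:j>m\}$. For a vector off the lattice, round every score down to the lattice. The rounded vector is still sorted, and by \eqref{eq:group} the probabilities of $M$ and of PF each change by a factor of at most $e^\varepsilon$. So Lemma~\ref{lem:main} gives our main result.

\begin{theorem}\label{thm:lower}
Let $M$ be regular and $\varepsilon$-DP. For every lattice vector $q$ and every $t$,
\[
\Prb[\err(\PF,q)\ge t]\le(1+e^{-2})\,\Prb[\err(M,q)\ge t],
\]
and hence $\Ex[\err(\PF,q)]\le(1+e^{-2})\,\Ex[\err(M,q)]$. For arbitrary $q\in\mathbb{R}^k$, both bounds hold with the constant $(1+e^{-2})e^{2\varepsilon}$.
\end{theorem}

Some dependence on $\varepsilon$ is necessary off the lattice. For $k=2$, randomized response on the identity of the winner is regular and errs with probability $1/(1+e^\varepsilon)$, while PF errs with probability close to $1/2$ on a near tie.

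For the most frequent bin of a histogram, under addition or removal of one person, the lattice assumption costs nothing. Lemma~\ref{lem:swap} needs only symmetry, monotonicity, and privacy under changes of a single count. So the constant $1+e^{-2}$ holds on every histogram, comparing exponential noise of rate $\varepsilon$ with any symmetric, monotone $\varepsilon$-DP function of the counts.

\section{The Matching Mechanism}\label{sec:sharp}

The proof above points to one outcome of weight $1$ against many tiny outcomes of total weight $2$. There \eqref{eq:drop} allows the best outcome probability $1/2$, while PF gives it about $(1-e^{-2})/2$. We reach $1/2$ in the limit, by way of an intermediate algorithm.

Fix $\gamma\in(0,1)$. Algorithm~\ref{alg:a} splits each weight at a threshold $c$ into a base $b_j$ and an excess $h_j$. It flips coins for the excesses and falls back on an exponential mechanism for the bases. We do not claim that it is private by itself.

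\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Weights $w_1,\dots,w_k$, threshold $c>0$, parameter $\gamma\in(0,1)$}
$h_j\gets(1-\gamma)(w_j-c)_+$ and $b_j\gets w_j-h_j$ for all $j$\;
$x\gets\sum_jb_j$ and $\tau\gets1/\max\{x/2,h_1,\dots,h_k\}$\;
\If{a fair coin lands heads}{
  \For{each $j$ in a uniformly random order}{
    with probability $\tau h_j$, \Return $j$\;
  }
}
\Return $j$ drawn with probability $b_j/x$\;
\caption{Intermediate Algorithm}\label{alg:a}
\end{algorithm}

Generating the order from independent uniform arrival times shows that Algorithm~\ref{alg:a} returns $r$ with probability $h_r\alpha_r+b_r\beta$, where
\[
\alpha_r=\frac12\int_0^\tau\prod_{j\ne r}(1-th_j)\,dt,\qquad\beta=\frac{1+\prod_j(1-2h_j/x)_+}{2x}.
\]

\begin{lemma}\label{lem:ab}
As functions of independent variables $h_1,\dots,h_k\ge0$ and $x>0$, both $\alpha_r$ and $\beta$ lie in $[0,1/x]$, are nonincreasing in every variable, and are $3/x^2$-Lipschitz in each $h_j$. Moreover $\alpha_r-\beta\le h_r/x^2$.
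\end{lemma}
\begin{proof}
The range follows from $\tau\le2/x$. The only monotonicity that is not immediate is that of $\beta$ in $x$. With $v=2/x$ we have $4\beta=v+v\prod_j(1-vh_j)_+$. If some $vh_j>1$, this equals $v$. Otherwise its derivative in $v$ is at least $1-\sum_jvh_j\prod_{l\ne j}(1-vh_l)$. This is nonnegative, since the sum is the probability of exactly one head among independent coins.

Since $|\partial\tau/\partial h_j|\le\tau^2$, we have $|\partial\alpha_r/\partial h_j|\le\frac12(\tau^2+\tau^2/2)\le3/x^2$. Also $|\partial\beta/\partial h_j|\le1/x^2$.

The integrand of $\alpha_r$ is convex on $[0,\tau]$. So when $h_r=0$, the trapezoid rule gives $\alpha_r\le\frac\tau4\big(1+\prod_j(1-\tau h_j)\big)\le\beta$. Raising $h_r$ from $0$ does not increase $\alpha_r$ and lowers $\beta$ by at most $h_r/x^2$.
\end{proof}

Algorithm~\ref{alg:b} makes the threshold proportional to $Z$, which gives shift-invariance. It spreads the threshold over many scales, which makes the violations of privacy and monotonicity small on average. A small dose of the exponential mechanism then absorbs them.

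\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Weights $w_j=e^{q_j}$, parameter $\gamma\in(0,1)$}
with probability $\gamma$, \Return the output of the exponential mechanism\;
draw $\ln\eta$ uniformly from $[-2\Lambda,-\Lambda]$, where $\Lambda=5/\gamma^3$\;
\Return the output of Algorithm~\ref{alg:a} with $c=\eta Z$\;
\caption{The Matching Mechanism $M_\gamma$}\label{alg:b}
\end{algorithm}

\begin{lemma}\label{lem:private}
$M_\gamma$ is regular and $\varepsilon$-DP on all of $\mathbb{R}^k$.
\end{lemma}
\begin{proof}
Symmetry and shift-invariance are clear. We show that $f_r=P_r/w_r$ is nonincreasing in every weight $w_s$, including $s=r$. We have
\[
f_r=\gamma/Z+(1-\gamma)\,\Ex_\eta[F(w,\eta Z)],\qquad F(w,c)=\rho\alpha_r+(1-\rho)\beta,
\]
where $\rho=h_r/w_r=(1-\gamma)(1-c/w_r)_+$. The function $F$ is locally Lipschitz and piecewise smooth along lines, so it suffices to bound derivatives almost everywhere. Let $\chi=\mathbf{1}_{\{w_r>c\}}$ and $N=|\{j:w_j>c\}|$.

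Raising $w_s$ with $c$ fixed lowers neither $x$ nor any $h_j$. It raises $\rho$ at rate at most $\chi c/w_r^2$. Raising $c$ lowers $N$ of the $h_j$ at rate at most $1$, does not lower $x$, and lowers $\rho$ at rate at most $\chi/w_r$. By Lemma~\ref{lem:ab},
\[
\frac{\partial F}{\partial w_s}\le\frac{\chi c}{w_rx^2},\qquad\frac{\partial F}{\partial c}\le\frac{3N}{x^2}+\frac{\chi}{w_rx}.
\]
Since $x\ge\gamma Z$ and $\partial(\eta Z)/\partial w_s=c/Z$, it follows that
\[
\frac{d}{dw_s}F(w,\eta Z)\le\frac1{\gamma^2Z^2}\Big(\frac{2\chi c}{w_r}+\frac{3cN}{Z}\Big).
\]
Both $\chi c/w_r$ and $cN/Z$ have integral $1$ against $dc/c$ on $(0,\infty)$. So the average of the right side over $\eta$ is at most $5/(\Lambda\gamma^2Z^2)=\gamma/Z^2$. The term $\gamma/Z$ has derivative $-\gamma/Z^2$. Hence $f_r$ is nonincreasing in $w_s$, and in particular $M_\gamma$ is monotone.

If $\|q-q'\|_\infty\le\varepsilon/2$, then $w'\ge e^{-\varepsilon/2}w$ in every coordinate. So $f_r(w')\le f_r(e^{-\varepsilon/2}w)=e^{\varepsilon/2}f_r(w)$. Multiplying by $w'_r\le e^{\varepsilon/2}w_r$ proves privacy.
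\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\varepsilon>0$, the supremum of $\Ex[\err(\PF,q)]/\Ex[\err(M,q)]$ over all $k$, all nonconstant lattice vectors $q$ and all regular $\varepsilon$-DP mechanisms $M$ is exactly $1+e^{-2}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives one direction. For the other, let $\ell$ be a positive integer, $p=e^{-\varepsilon\ell}$, $k=1+\lceil2/p\rceil$ and $w=(1,p,\dots,p)$. The expected error of any mechanism is $\varepsilon\ell$ times its probability of missing outcome $1$. As $\ell\to\infty$, this probability for PF is
\[
1-\int_0^1(1-tp)^{k-1}dt\longrightarrow1-\int_0^1e^{-2t}dt=\frac{1+e^{-2}}2.
\]
Here $3\le Z\le3+p$, so $M_\gamma$ uses a threshold $c\in[e^{-2\Lambda},4e^{-\Lambda}]$. Once $p<e^{-2\Lambda}$, we have $h_j=0$ for $j\ge2$ and $(1-\gamma)(1-4e^{-\Lambda})\le h_1\le1$. Then $x=Z-h_1\ge2$, so $\tau=2/x$ and $h_1\alpha_1=h_1/(Z-h_1)$. This tends to $1/2$, uniformly in $\eta$, as $\ell\to\infty$ and then $\gamma\to0$. So $M_\gamma$ misses outcome $1$ with probability at most $1/2+o(1)$.
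\end{proof}

\section{Without Monotonicity}\label{sec:general}

Every noisy max algorithm is monotone, so one might hope to gain much more by giving up monotonicity. We show that this hope fails for the expected error and succeeds for tail probabilities. Symmetry has to be kept, because a mechanism that always returns outcome $1$ is perfect on some inputs.

Let $M$ be symmetric, shift-invariant and $\varepsilon$-DP, and let $\kappa=e^\varepsilon$. Fix any $q\in\mathbb{R}^k$, shifted so that $q_*=0$, and call $c_i=-q_i$ the \emph{depth} of $i$. Write $w(S)=\sum_{i\in S}w_i$. Fix $t>0$ and let
\[
A=\{i:c_i<t\},\qquad n=|A|,\qquad a=w(A),\qquad T=\Prb[M(q)\notin A].
\]

\begin{lemma}\label{lem:few}
Every set of at most $n$ outcomes outside $A$ has weight at most $16\kappa^2aT$.
\end{lemma}
\begin{proof}
Let $\mu$ be the depth of the $\lceil n/2\rceil$-th best outcome. Then $a\ge ne^{-\mu}/2$, so we can define $\sigma>0$ by $e^\sigma=4\kappa ae^\mu/n$. Given $r\notin A$, form $q'$ by moving each $i\in A$ to depth $\min\{c_i+\sigma,\mu\}$ and moving $r$ to depth $\mu$. Then $\|q-q'\|\le c_r-\mu+\sigma$.

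In $q'$, at least $n/2$ members of $A$ are tied with $r$. If any other $i\in A$ were lowered to join this tie, its probability would be at most $2/n$ by symmetry. So \eqref{eq:group} gives $P_i(q')\le2\kappa e^{\mu-c_i-\sigma}/n=w_i/(2a)$ for such $i$. These bounds sum to at most $1/2$, and therefore $nP_r(q')+\Prb[M(q')\notin A]\ge1/2$. Applying \eqref{eq:group} once more,
\[
P_r(q)+\frac Tn\ge\frac{e^{-(c_r-\mu+\sigma)}}{2\kappa n}=\frac{w_r}{8\kappa^2a}.
\]
Now sum over the outcomes $r$ in the given set.
\end{proof}

\begin{lemma}\label{lem:block}
The set $B=\{r:2t\le c_r\le3t\}$ has $w(B)\le52\kappa^3ZT$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:few} we may assume $|B|>n$, and then $T>0$. We may also assume $T<1/(2\kappa)$, since $w(B)\le Z$. Let $B_1$ hold the best $n$ members of $B$ and let $B_2=B\setminus B_1$. Let $c_-$ and $c_+$ be the least and greatest depths in $B_2$. Lemma~\ref{lem:few} gives $ne^{-c_-}\le w(B_1)\le16\kappa^2aT$.

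Define $\sigma>0$ by $e^{-\sigma}=2\kappa T$. Form $q'$ by lowering each $i\in A$ to depth $c'_i=\min\{c_i+\sigma,c_-\}$. For $r\in B_2$, form $q^{(r)}$ from $q'$ by lowering $r$ to depth $\min\{c_r+\sigma,c_+\}$. Since $\|q-q^{(r)}\|\le\sigma$, \eqref{eq:group} gives $\sum_{i\in A}P_i(q^{(r)})\ge1/2$.

For $i\in A$, form $q^{[i]}$ from $q'$ by lowering $i$ to depth $c_+$. Starting from $q^{[i]}$, raise $r$ by $c_r-c'_i$ and raise $i$ by $(c_+-c_r-\sigma)_+$. The result is $q^{(r)}$ with coordinates $i$ and $r$ exchanged. The second move costs no additional privacy, because
\[
(c_+-c_r-\sigma)_+\le(t-\sigma)_+\le c_r-c'_i.
\]
So symmetry and \eqref{eq:group} give $w_rP_i(q^{(r)})\le\kappa e^{-c'_i}P_r(q^{[i]})$. Summing over $r\in B_2$ and then over $i\in A$,
\[
\frac{w(B_2)}2\le\kappa\sum_{i\in A}e^{-c'_i}\le\kappa\,(ae^{-\sigma}+ne^{-c_-})\le18\kappa^3aT.
\]
Adding the bound on $w(B_1)$ and using $a\le Z$ finishes the proof.
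\end{proof}

Lemma~\ref{lem:block} says that $\Prb[2t\le\err(\EM,q)\le3t]\le52\kappa^3\,\Prb[\err(M,q)\ge t]$. The integral of the left side over $t>0$ is $\Ex[\err(\EM,q)]/6$. This yields the following bound, whose constant we have not tried to optimize.

\begin{theorem}\label{thm:general}
Let $M$ be symmetric, shift-invariant and $\varepsilon$-DP. For every $q\in\mathbb{R}^k$,
\[
\Ex[\err(\PF,q)]\le\Ex[\err(\EM,q)]\le312\,e^{3\varepsilon}\,\Ex[\err(M,q)].
\]
\end{theorem}

Lemma~\ref{lem:block} handles one scale of depths at a time. Our last example shows that a mechanism which is not monotone can indeed avoid paying for all scales together.

\begin{theorem}\label{thm:example}
For all $\varepsilon,\theta>0$ there are $k$, a lattice vector $q^\circ\in\mathbb{R}^k$, and a symmetric, shift-invariant $\varepsilon$-DP mechanism $M$ such that
\[
\Prb[\err(M,q^\circ)>0]\le\theta\qquad\text{and}\qquad\Prb[\err(\PF,q^\circ)>0]\ge1/4.
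\]
\end{theorem}
\begin{proof}
Fix an integer $m\ge4/\theta$ and let $H$ be a large multiple of $\varepsilon$. Asymptotic notation refers to $H\to\infty$ and is uniform in $q$. Let $t_0=0$ and $t_j=4^jH$ for $1\le j\le m$. The vector $q^\circ$ has one outcome at depth $0$ and $\lfloor e^{t_j}/m\rfloor$ outcomes at depth $t_j$ for each $j\ge1$. Its total weight tends to $2$, so Corollary~\ref{cor:two} gives the claim about PF. Let $n_j=O(e^{t_{j-1}})$ be the number of its outcomes of depth less than $t_j$.

For any $q$, let $\delta_i(q)$ be the minimum of $\|q-p\|$ over the permutations $p$ of $q^\circ$ whose best outcome is $i$, and let $p^i$ attain it. Let $i_0$ minimize $\delta_i$, put $D=\delta_{i_0}$, and let $L_j$ be the set of outcomes of depth $t_j$ in $p^{i_0}$. We need two facts for each $j\ge1$.

First, at most $n_j$ outcomes have $\delta_i<t_j$. Indeed, let $l$ be the one among them with the lowest score in $q$. Each such $i$ has $q_i\ge q_l$, so its depth in $p^l$ is at most $\delta_l<t_j$.

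Second, every $i\in L_j$ has
\begin{equation}\label{eq:far}
\delta_i\ge\max\{D,\;2t_j-t_{j-1}-D\}\ge t_j-t_{j-1}/2.
\end{equation}
To see this, note that $i$ rises by $t_j$ from $p^{i_0}$ to $p^i$. Some other outcome must then leave the best $n_j$, and it falls by at least $t_j-t_{j-1}$. So $\delta_i+D\ge\|p^i-p^{i_0}\|\ge2t_j-t_{j-1}$.

Together these facts give
\[
\sum_{i\in L_j}e^{-\delta_i}\le\frac1m+n_je^{-t_j+t_{j-1}/2}=\frac1m+o(1).
\]
By \eqref{eq:far}, the same sum is at most $e^{-H}$ unless $t_j-t_{j-1}-H<D<t_j+H$. These $m$ intervals are disjoint and lie above $3H$. Thus $\sum_{i\ne i_0}e^{-\delta_i}$ is always at most $1/m+o(1)$, and it is $o(1)$ when $D\le3H$.

Let $a_i=1/(1+\theta e^{\delta_i})$, $a_0=1-\sum_{i=1}^ka_i$, and let $S$ be the sum of $a_i$ over the outcomes $i\ne i_0$. If $D\le3H$, then $S=o(1)$ and $1-a_{i_0}\ge\theta/(1+\theta)$. Otherwise $S\le1/4+o(1)$ and $a_{i_0}=o(1)$. For large $H$ we get $2S\le(1-a_{i_0})^2$ in both cases, and so
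\[
0<\sum_{i=1}^ka_i(1-a_i)\le a_{i_0}(1-a_{i_0})+S\le1-a_{i_0}-S=a_0.
\]
Define $M$ by $P_i=a_i+a_0/k$. It is symmetric and shift-invariant. Along a segment traversed at unit speed in $\|\cdot\|$, each $\delta_i$ is $1$-Lipschitz. So almost everywhere $|a_i'|\le a_i(1-a_i)$ for $i\ge1$, and $|a_0'|\le a_0$. Hence $\ln P_i$ is $1$-Lipschitz and $M$ is $\varepsilon$-DP. At $q^\circ$, the best outcome has probability at least $1/(1+\theta)\ge1-\theta$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of McKenna and Sheldon \cite{paf}, from whom we take the regular class and the lattice. Besides their Pareto and average-case results, they solved linear programs on small lattices and found average-case gains over Permute-and-Flip of at most about $1\%$. Theorem~\ref{thm:sharp} gives the exact gain on a single input. Raising a score until it ties and then invoking symmetry is the idea behind their recurrence for Permute-and-Flip. Lemma~\ref{lem:swap} applies it to a whole block of outcomes and in both directions. Ding et al.~\cite{ding} proved the equivalence with noisy max, and its form with uniform variables, used in \eqref{eq:pf}, appears in Shekelyan and Loukides \cite{sl}.

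Asi and Duchi \cite{ad} proved instance optimality results for the inverse sensitivity mechanism, a case of the exponential mechanism, for general estimation problems. Their comparisons give it a larger privacy budget than its competitors: four times larger against unbiased mechanisms for the $0$--$1$ loss, and logarithmically larger for general losses. Our bounds are specific to selection and keep $\varepsilon$ fixed. The difference matters here, because the error can decay exponentially in $\varepsilon$. Ald\`a and Simon \cite{as} studied average-case optimality of the exponential mechanism by linear programming.

Worst-case lower bounds for selection are given in \cite{bu,su} and, for voting rules, in \cite{hmsv}. Lowering a score into a large tie, as we do in \eqref{eq:drop} and Lemma~\ref{lem:few}, is a form of the packing argument of Hardt and Talwar \cite{ht}. Measuring score changes by their range, as in \eqref{eq:group}, follows Dong et al.~\cite{ddr}.

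Mechanisms that use approximate differential privacy \cite{chs}, or extra information such as unequal sensitivities \cite{almw}, lie outside our model.

\section{Conclusions}\label{sec:conc}

We showed that the gain from replacing Gumbel noise with exponential noise is at most a factor of two, and that on lattice scores it cannot be repeated within the regular class. What remains there is exactly a factor of $1+e^{-2}$. Giving up monotonicity improves the expected error by at most a constant factor when $\varepsilon\le1$, although it can improve the chance of missing the best outcome without bound.

We do not know whether our matching mechanism is itself a noisy max algorithm. The best constant for noisy max with exchangeable noise on lattice scores lies between $1$ and $1+e^{-2}$, and finding it is an open question. So is finding the best constant in Theorem~\ref{thm:general}.

\end{document}
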